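# How high must volatility rise before a bubble can be detected?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how high the conditional variance of a GARCH(1,1) sequence must climb before a change from a stationary to an explosive regime can be flagged. The parameters are fixed, the innovations are i.i.d., the stationary variance has tail index $\kappa$, and the monitoring horizon $n$ is short relative to the training sample. The delays derived by Horváth, Trapani and Wang (2024) for a change in mid-horizon let the logarithm of the variance reach order $n^{1/2}$. For a known, regular innovation density, such as the Gaussian or Student's $t$ with more than four degrees of freedom, we show that the minimax height of the variance itself is $n^{\chi+o(1)}$, where $\chi$ solves a one-dimensional maximisation problem. A rule which only compares squared returns with an order statistic of the training sample keeps the height at $O_P(n^{1/\kappa})$. This rule cannot be improved in general. For all positive GARCH coefficients with $\alpha_0+\beta_0\le 1$, we construct a smooth innovation density with all moments and an explosive alternative such that, when the changepoint is uniformly distributed, no scheme detects the change more than $O_P(1)$ observations earlier, even if it knows both regimes. With Gaussian innovations, $e^{-C_E}/2<\kappa\chi<1$, where $C_E$ is Euler's constant. Both bounds are sharp, and the upper one is approached as $\beta_0\to1$.

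## 1. Introduction

Real-time detection of bubbles has mostly been studied for the conditional mean; see e.g. Homm and Breitung (2012) and Horváth and Trapani (2023). For the conditional variance, Richter et al. (2023) provide ex-post tests. Horváth, Trapani and Wang (2024), henceforth HTW, provide sequential schemes in the framework of Chu et al. (1996). They estimate a GARCH(1,1) model from $m$ observations, follow weighted sums of quasi-scores for $n=o(m)$ further periods, and derive the limiting laws of the delays. For a change at a fixed fraction of the horizon, the delay in their Theorem 3.3(iii) is of order $n^{1/2}$.

Shorter delays are known in other settings. For a given pair of regimes, the optimal delay is typically a logarithm divided by a Kullback–Leibler rate (Lai, 1998). Pergamenchtchikov and Tartakovsky (2018) verify conditions for this in ergodic Markov models, including conditionally heteroskedastic ones, and Saha and Ramdas (2026) allow both regimes to be unknown. Kutta and Dörnemann (2025) and Bastian and Kutta (2025) shorten the delays of schemes based on a training sample.

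In an explosive regime, however, the variance grows exponentially, at a rate which depends on the alternative. A given delay can therefore be harmless under one alternative and very costly under another. We measure a scheme by its *peak*, the highest conditional variance between the change and the alarm, and we take the worst case over explosive alternatives. The criterion is related to the exponential delay penalty of Poor (1998), but here the penalty is generated by the data.

There is a natural obstacle to a low peak. A stationary GARCH variance has a Pareto tail, say of index $\kappa$, and so produces bursts of height about $n^{1/\kappa}$ within $n$ periods without any change. The question is whether a statistic can tell a bubble from such a burst before the bubble has outgrown it.

We make three contributions. First, for regular innovation densities, we find the minimax peak, $n^{\chi+o(1)}$, and a scheme which attains it knowing the density but neither regime. Although the alternatives have three free parameters, $\chi$ is a supremum over one. Second, we show that a rank scheme, which fits no model, has peak $O_P(n^{1/\kappa})$ and a logarithmic, asymptotically normal delay. We then construct models, satisfying the assumptions of HTW on parameters and innovations, in which no scheme anticipates the rank scheme by more than $O_P(1)$ observations, on average over the changepoint. Third, we determine the exact range of $\kappa\chi$ over stationary Gaussian GARCH(1,1) models. In particular, as $\beta_0\to1$ the worst-case advantage of any scheme over the rank scheme vanishes.

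Several of our tools are borrowed. The lower bounds use a change of measure in the manner of Lai (1998). The optimal detector is a weighted mixture of Shiryaev–Roberts type (cf. Saha and Ramdas, 2026), with the null likelihood maximised over a confidence set, an idea found in Berger and Boos (1994). Pollak and Tartakovsky (2009) use the fact that the Shiryaev–Roberts statistic obeys a recursion of the kind studied by Kesten (1973). Exponential tilting is the standard way to describe large excursions of such recursions (e.g. Collamore and Vidyashankar, 2013), and Rhee et al. (2025) study their exit times in both regimes. To our knowledge, the formula for $\chi$, the use of the densities in Section 3.2.3 to rule out early warning, and the sharp Gaussian comparison are new.

Section 2 presents the model and the schemes, Section 3 the theory, and Section 4 two numerical examples. Section 5 discusses the limits of the results. Lemmas and proofs are in Appendices A and B.

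NOTATION. Limits are taken as $m\to\infty$ unless stated otherwise. The letter $C$ denotes positive, finite constants which may differ between occurrences. Inequalities between vectors hold coordinatewise. For a density $f$ and $c>0$, we write $f_c(x)=c^{-1/2}f(c^{-1/2}x)$.

## 2. Model, assumptions, and monitoring schemes

### 2.1. Model, assumptions and loss

We consider

$$y_i=\sigma_i\epsilon_i,\qquad \sigma_i^2=\omega_i+\alpha_iy_{i-1}^2+\beta_i\sigma_{i-1}^2, \tag{2.1}$$

started from a constant $\sigma_1^2>0$. The vectors $\theta_0=(\omega_0,\alpha_0,\beta_0)$ and $\theta_A=(\omega_A,\alpha_A,\beta_A)$ have positive coordinates and do not depend on $m$. Under the null measure $P_\infty$, the parameter equals $\theta_0$ throughout. Under $P_k$, $1\le k\le n$, it equals $\theta_0$ for $i<m+k$ and $\theta_A$ for $i\ge m+k$. We call $\theta_A$ *explosive* if

$$\gamma_A=E\log(\alpha_A\epsilon_0^2+\beta_A)>0 .$$

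**Assumption 2.1.** The $\epsilon_i$, $-\infty<i<\infty$, are i.i.d. with a density $f$, and $E\epsilon_0=0$, $E\epsilon_0^2=1$, $E\epsilon_0^4<\infty$.

**Assumption 2.2.** With $A_i=\alpha_0\epsilon_i^2+\beta_0$, there is a $\kappa>0$ such that $EA_0^\kappa=1$ and $EA_0^\kappa\log^+A_0<\infty$.

Assumption 2.2 implies $E\log A_0<0$, so the training regime is stationary and $\beta_0<1$. For Gaussian and Student innovations, the assumption is equivalent to $E\log A_0<0$. By Kesten (1973) and Goldie (1991, Theorem 4.1), under Assumptions 2.1 and 2.2 the stationary solution $(\tilde y_i,\tilde\sigma_i^2)$ with parameter $\theta_0$ satisfies

$$P\{\tilde\sigma_0^2>x\}\sim K_0x^{-\kappa},\qquad P\{\tilde y_0^2>x\}\sim Kx^{-\kappa},\qquad x\to\infty, \tag{2.2}$$

with $0<K_0<\infty$ and $K=K_0E|\epsilon_0|^{2\kappa}$; see also Mikosch and Stărică (2000).

The next assumption is needed only for results involving the likelihood. Gaussian and Student densities satisfy it.

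**Assumption 2.3.** The density $f$ is even, positive and bounded, and $x\mapsto\log f(x^{1/2})$ is Lipschitz on $[0,\infty)$, with constant $L$.

Let $\mathcal F_t=\sigma(y_1,\dots,y_{m+t})$. A *scheme* is any $(\mathcal F_t)$-stopping time $\tau$ with values in $\{1,\dots,n,\infty\}$, where $\tau=\infty$ means that no alarm is raised. Under $P_k$, its peak is

$$H_k(\tau)=\max\{\sigma_{m+j}^2:\ k\le j\le \min(\tau,n)\},$$

with $H_k(\tau)=0$ if $\tau<k$.

Like HTW, we allow early changes to receive more attention than late ones. We do so through weights $w_1\ge\dots\ge w_n>0$, which sum to one and may depend on $m$. Let $\lambda_k=\log(1/w_k)$.

**Assumption 2.4.** (i) $w_1\to0$ and $mw_n\to\infty$. (ii) There is a $c_0>0$ such that $w_j\ge c_0w_k$ whenever $k\le j\le\min(n,k+\lambda_k^2)$.

The leading case is $w_k=1/n$. Assumption 2.4 then says that $n\to\infty$ and $n/m\to0$, as in HTW. One may also average these weights with probabilities proportional to $(r+k)^{-\eta}$, where $\eta\geq 0$ and $\log^2(2n)\le r\le n$. This gives analogues of their light ($\eta<1$) and Rényi ($\eta>1$) weights.

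Let $\mathcal K=\{k:k+\lambda_k^2\le n\}$ be the set of changepoints which are not at the very end of the horizon. There are at most $\lambda_n^2+1$ indices outside $\mathcal K$, each with $w_k\le w_n/c_0$. Hence

$$\sum_{k\notin\mathcal K}w_k\to0. \tag{2.3}$$

Under $P_k$, the symbols $O_P$ and $o_P$, and the phrase "with probability tending to one", are understood uniformly in $k$.

### 2.2. Estimation and monitoring schemes

Fix a nominal level $0<\delta<1$. The *rank scheme* needs no estimation. Let $\hat u_j$ be the $\lceil\delta mw_j\rceil$-th largest of $y_1^2,\dots,y_m^2$, and set

$$\hat\tau=\min\{1\le j\le n:\ y_{m+j}^2>\hat u_j\},\qquad\min\emptyset=\infty. \tag{2.4}$$

The *likelihood scheme* uses $f$ and an estimator $\hat\theta_m$ with positive coordinates, computed from the training sample. We require that

$$\hat\theta_m-\theta_0=O_P(m^{-1/2}). \tag{2.5}$$

Quasi maximum likelihood is the usual choice (Francq and Zakoïan, 2004). For $\theta=(\omega,\alpha,\beta)$, let $\bar\sigma_i^2(\theta)=\omega+\alpha y_{i-1}^2+\beta\bar\sigma_{i-1}^2(\theta)$, started from an arbitrary constant $\bar\sigma_1^2>0$. With $\rho=1+m^{-1/3}$, define

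$$h_i^-=\bar\sigma_i^2(\hat\theta_m/\rho),\qquad h_i^+=\bar\sigma_i^2(\rho\hat\theta_m),\qquad \bar p_i=\max_{h_i^-\le h\le h_i^+}f_h(y_i).$$

For a candidate changepoint $k$ and a candidate new parameter $\theta$, let

$$v_{k,k-1}(\theta)=h^+_{m+k-1},\qquad v_{k,j}(\theta)=\omega+\alpha y_{m+j-1}^2+\beta v_{k,j-1}(\theta),\quad j\ge k .$$

Let $\pi$ be a positive, continuous probability density on $(0,\infty)^3$. The detector and its stopping time are

$$\mathcal R(t)=\sum_{k=1}^tw_k\int\prod_{j=k}^t\frac{f_{v_{k,j}(\theta)}(y_{m+j})}{\bar p_{m+j}}\,\pi(\theta)\,d\theta,\qquad \tau^\circ=\min\{1\le t\le n:\ \mathcal R(t)\ge1/\delta\}. \tag{2.6}$$

## 3. Asymptotics

### 3.1. Asymptotics under the null

**Theorem 3.1.** *Let Assumptions 2.1, 2.2 and 2.4 hold.*

*(i) We have $\limsup P_\infty\{\hat\tau\le n\}\le\delta$.*

*(ii) If Assumption 2.3 and (2.5) also hold, then $\limsup P_\infty\{\tau^\circ\le n\}\le\delta$.*

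Both schemes may be conservative.

### 3.2. Asymptotics under the alternative

#### 3.2.1. The minimax peak

For $c>0$, let

$$\gamma(c)=E\log(c\alpha_0\epsilon_0^2+\beta_0),\qquad I(c)=\int f_c\log(f_c/f),$$

and define

$$\chi=\sup_{c>1}\frac{\gamma(c)}{I(c)}. \tag{3.1}$$

By Assumption 2.2, $\tilde f(x)=(\alpha_0x^2+\beta_0)^\kappa f(x)$ is a density. Therefore

$$I(c)-\kappa\gamma(c)=\int f_c\log(f_c/\tilde f)\ge0, \tag{3.2}$$

with equality if and only if $f_c=\tilde f$ almost everywhere. Under Assumption 2.3, $0<I(c)<\infty$ for $c\ne1$. Since $\gamma(c)>0$ for large $c$, we obtain

$$0<\chi\le1/\kappa .$$

**Theorem 3.2.** *Let Assumptions 2.1–2.4 hold.*

*(i) For every $0<\chi'<\chi$ there is a $c>1$ such that $\theta_A=(c\omega_0,c\alpha_0,\beta_0)$ is explosive and*

$$\sup_\tau\sum_{k=1}^nw_kP_k\{\tau\ge k,\ H_k(\tau)\le w_k^{-\chi'}\}\to0 .$$

*The supremum is over all schemes, including those which use $f$, $\theta_0$ and $\theta_A$.*

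*(ii) If (2.5) holds, then for every explosive $\theta_A$ and every $\chi'>\chi$,*

$$\max_{1\le k\le n}P_k\{H_k(\tau^\circ)>w_k^{-\chi'}\}\to0 .$$

To read the theorem, take $w_k=1/n$ and a scheme with false alarm probability at most $\delta$. Then $P_k\{\tau<k\}=P_\infty\{\tau<k\}\le\delta$. By part (i), for some explosive alternative and some changepoint, the peak exceeds $n^{\chi'}$ with probability at least $1-\delta-o(1)$. By part (ii), one scheme keeps the peak below $n^{\chi+o(1)}$ under each explosive alternative. Thus $\chi$ is the minimax exponent. Changes in $\beta$ are covered by part (ii) but do not enter (3.1): they never yield more growth per unit of information than the supremum there.

#### 3.2.2. Peak and delay of the rank scheme

**Theorem 3.3.** *Let Assumptions 2.1, 2.2 and 2.4 hold, and let $\theta_A$ be explosive.*

*(i) Under $P_k$, we have $w_k^{1/\kappa}H_k(\hat\tau)=O_P(1)$.*

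*(ii) Let $s_A^2=\operatorname{var}\log(\alpha_A\epsilon_0^2+\beta_A)$. For every sequence $k=k_m\in\mathcal K$, under $P_k$ and conditionally on $\hat\tau\ge k$,*

$$\frac{\hat\tau-k-\lambda_k/(\kappa\gamma_A)}{\{s_A^2\lambda_k/(\kappa\gamma_A^3)\}^{1/2}}\ \overset{\mathcal D}{\to}\ \mathcal N(0,1).$$

With uniform weights, the delay is about $(\log n)/(\kappa\gamma_A)$, whether the change comes early or late. The order of the bound on the peak does not depend on the alternative. We may regard $\kappa\chi\in(0,1]$ as the minimax efficiency of the rank scheme.

#### 3.2.3. Models in which no early warning is possible

Suppose that Assumption 2.3 holds and that (3.2) is an equality for some $c>1$. Then $f_c=\tilde f$ everywhere, by continuity. Evaluating at zero gives $1/c=\beta_0^{2\kappa}$, and the identity becomes

$$f(x)=(1+\alpha_0x^2/\beta_0)^{-\kappa}f(c^{-1/2}x).$$

Iterating shows that $f$ must be the infinite product defined next.

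Given $0<\beta_0<1$, $\kappa>0$ and $\omega_0>0$, let

$$q=\beta_0^{2\kappa},\qquad p(x)=\prod_{j=0}^\infty(1+q^jx^2)^{-\kappa},\qquad V=\frac{\int x^2p(x)\,dx}{\int p(x)\,dx},$$

and set

$$f(x)=\frac{V^{1/2}p(V^{1/2}x)}{\int p(z)\,dz},\qquad\alpha_0=\beta_0V,\qquad\theta_A=(\omega_0/q,\ \alpha_0/q,\ \beta_0). \tag{3.3}$$

This density is smooth, symmetric and unimodal, and has all moments. For $\kappa=1$, the product is the one in Ramanujan's $q$-beta integral (Askey, 1980), and its scaling identity is familiar from the $q$-Laguerre moment problem (Christiansen, 2003). Related laws, for which length biasing is a change of scale, are described by López-García (2009).

**Theorem 3.4.** *Consider the model (3.3), and let Assumption 2.4 hold.*

*(i) Assumptions 2.1–2.3 hold with the given $\kappa$, the parameter $\theta_A$ is explosive, and $\chi=1/\kappa$. Every positive pair $(\alpha_0,\beta_0)$ with $\alpha_0+\beta_0\le1$ is obtained for some $\kappa\ge1$.*

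*(ii) We have*

$$\lim_{x\downarrow0}\ \limsup_{m\to\infty}\ \sup_\tau\sum_{k=1}^nw_kP_k\{\tau\ge k,\ H_k(\tau)\le xw_k^{-1/\kappa}\}=0 .$$

*(iii) We have*

$$\lim_{d\to\infty}\ \limsup_{m\to\infty}\ \sup_\tau\sum_{k=1}^nw_kP_k\{k\le\tau\le n,\ \tau+d\le\hat\tau\}=0 .$$

Part (ii) shows that Theorem 3.3(i) cannot be improved by any factor tending to zero. Part (iii) compares schemes on the same sample path. With a uniformly distributed changepoint, the delay is of order $\log n$ and its fluctuations are of order $(\log n)^{1/2}$. Yet an observer who knows everything except the changepoint gains only $O_P(1)$ observations on (2.4).

#### 3.2.4. Gaussian innovations

For the standard normal density, $I(c)=(c-1-\log c)/2$. Let

$$g=\exp(E\log\epsilon_0^2)=e^{-C_E}/2=0.2807\ldots$$

**Theorem 3.5.** *Let the innovations be standard normal, and let $(\alpha_0,\beta_0)$ range over the positive pairs with $E\log A_0<0$.*

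*(i) For every such pair, $g<\kappa\chi<1$.*

*(ii) As $\beta_0\to1$, we have $\kappa\chi\to1$, uniformly in $\alpha_0$.*

*(iii) As $(\alpha_0,\beta_0)\to(0,0)$, we have $\kappa\chi\to g$.*

Hence some early warning is always possible in the Gaussian model, but it never divides the exponent of the worst-case peak by more than $2e^{C_E}=3.56\ldots$. When $\beta_0$ is close to one, the exponents $\chi$ and $1/\kappa$ are almost the same in relative terms.

## 4. Numerical illustration

Consider first (3.3) with $\kappa=1$. Then $\alpha_0=1-\beta_0$. Multiplying the identity $f_{1/q}=\tilde f$ by $x^2$ and integrating gives

$$E\epsilon_0^4=1+\beta_0^{-1}+\beta_0^{-2}.$$

For $\beta_0=0.9$, the kurtosis is about $3.35$, and the change in Theorem 3.4 raises $\alpha$ from $0.100$ to about $0.123$. The example therefore needs neither unusual coefficients nor unusual kurtosis.

Consider next the stationary Gaussian design in the simulations of HTW, $(\alpha_0,\beta_0)=(0.18,0.80)$. Gauss–Hermite quadrature gives $\kappa\approx1.65$ and $\gamma(1.8)\approx0.06$, while $I(1.8)\approx0.106$. Thus $\chi$ and $1/\kappa$ both lie between about $0.55$ and $0.61$, and the minimax efficiency of the rank scheme is above $0.9$. These figures are not used in the proofs.

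## 5. Conclusions and discussion

For a change from a stationary to an explosive regime, delays of order $n^{1/2}$ can be replaced by logarithmic ones, and the peak becomes polynomial in $n$. For regular densities, the best exponent is $\chi$. In the models (3.3), the improvement ends with the rank scheme, up to $O_P(1)$ observations.

Three limits should be kept in mind. First, the efficiency statements concern the worst explosive alternative; against other alternatives, a likelihood-based scheme may be much faster than the rank scheme. Second, with uniform weights the calibration of $\hat\tau$ needs $\delta m/n$ to be large, so the rank scheme serves mainly as a benchmark when the training sample is only a few times longer than the horizon. Third, HTW also consider explosive training samples and changes between stationary regimes, which we have not treated.

## Appendix A. Technical lemmas

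Assumptions 2.1 and 2.2 are in force throughout. We first collect some notation and standard facts.

For $0<s<\min(1,\kappa)$ we have $EA_0^s<1$ by convexity. By subadditivity of $x\mapsto x^s$,

$$\sup_iE_\infty\left(\sigma_i^{2s}+|y_i|^{2s}\right)<\infty. \tag{A.1}$$

Let $h_1=\sigma_1^2$ and $h_i=\omega_0+\alpha_0y_{i-1}^2+\beta_0h_{i-1}$. This is the conditional variance which the null assigns to $y_i$. Put

$$e_j=y_{m+j}/h_{m+j}^{1/2},\qquad Z_j=\sigma_{m+j}^2/h_{m+j},$$

where $\sigma^2_{m+j}$ is computed from the observations by (2.1) with a change at $m+k$. Thus $Z_{k-1}=1$, and

$$h_{m+j+1}=\omega_0+(\alpha_0e_j^2+\beta_0)h_{m+j}. \tag{A.2}$$

Given $\mathcal F_{j-1}$, the density of $e_j$ is $f$ under $P_\infty$ and $f_{Z_j}$ under $P_k$. The log likelihood ratio of $P_k$ to $P_\infty$ on $\mathcal F_t$ is therefore

$$\Lambda_{k,t}=\sum_{j=k}^t\log\{f_{Z_j}(e_j)/f(e_j)\}.$$

Assumption 2.3 gives $|\log f_u(y)-\log f_v(y)|\le\frac12|\log(u/v)|+Ly^2|u^{-1}-v^{-1}|$. In particular,

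$$|\log f_u(y)-\log f_v(y)|\le(R-1)(1+Ly^2/v)\qquad\text{if }R^{-1}\le u/v\le R. \tag{A.3}$$

For explosive $\theta_A$, define

$$S_l=\sum_{j=k}^{k+l-1}\log(\alpha_A\epsilon_{m+j}^2+\beta_A),\qquad\nu(x)=\min\{l\ge0:S_l>x\}.$$

This random walk is independent of $\mathcal F_{k-1}$ under $P_k$. Its steps have mean $\gamma_A>0$ and variance $s_A^2\in(0,\infty)$. We use Lorden's (1970) inequality and the central limit theorem for first passage times (Gut, 2009, Chapter 3):

$$\sup_{x\ge0}E(S_{\nu(x)}-x)<\infty,\qquad\frac{\nu(x)-x/\gamma_A}{(s_A^2x/\gamma_A^3)^{1/2}}\overset{\mathcal D}{\to}\mathcal N(0,1)\quad(x\to\infty). \tag{A.4}$$

**Lemma A.1.** *Let $\theta_A$ be explosive. Under $P_k$, there is a random variable $U=O_P(1)$ such that*

$$\omega_Ae^{S_l}\le\sigma^2_{m+k+l}\le Ue^{S_l}\qquad\text{for all }l\ge0 .$$

*Proof.* Solving the recursion gives $\sigma^2_{m+k+l}=e^{S_l}(\sigma_{m+k}^2+\omega_A\sum_{i=1}^le^{-S_i})$. We have $\sigma^2_{m+k}\ge\omega_A$, and $\sigma^2_{m+k}=O_P(1)$ by (A.1). The series $\sum_i e^{-S_i}$ converges almost surely, and its law does not depend on $m$ or $k$. ∎

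**Lemma A.2.** *Let Assumption 2.3 hold. Let $c>1$, $\theta_A=(c\omega_0,c\alpha_0,\beta_0)$, $\xi=\log(f_c/f)$ and $\Xi_{k,t}=\sum_{j=k}^t\xi(e_j)$.*

*(i) Uniformly in $m$ and $k$,*

$$E_k\sup_{t\ge k}\Big|\Xi_{k,t}-\sum_{j=k}^t\xi(c^{1/2}\epsilon_{m+j})\Big|+E_k\sup_{t\ge k}|\Lambda_{k,t}-\Xi_{k,t}|\le C .$$

*(ii) For every $\varepsilon>0$ there is an $x>0$ such that, for all $m$ and all schemes $\tau$,*

$$\sum_{k=1}^nw_kP_k\{k\le\tau\le n,\ w_ke^{\Xi_{k,\tau}}\le x\}\le\varepsilon .$$

*Proof.* For $i\ge m+k$ we have $ch_i-\sigma_i^2=\beta_0(ch_{i-1}-\sigma_{i-1}^2)$. Hence

$$c-Z_j=(c-1)\beta_0^{j-k+1}h_{m+k-1}/h_{m+j},\qquad j\ge k-1 .$$

As $h_{i+1}\ge\beta_0h_i$, this shows that $1\le Z_j\le c$. Consequently $e_j^2=Z_j\epsilon_{m+j}^2\ge\epsilon_{m+j}^2$ under $P_k$, and (A.2) yields

$$0\le c-Z_j\le(c-1)\prod_{l=k-1}^{j-1}\frac{\beta_0}{A_{m+l}} .$$

By the Lipschitz condition and (A.3), the $j$-th summand of either difference in (i) is at most $C(c-Z_j)(1+\epsilon_{m+j}^2)$ in absolute value. Since $E(\beta_0/A_0)<1$, the expectations of these bounds are summable. This proves (i).

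The variables $\xi(c^{1/2}\epsilon_{m+j})$ are i.i.d. with mean $I=I(c)>0$. By (i) and the strong law, there is an $M>0$, not depending on $m$ or $k$, such that with $P_k$-probability at least $1-\varepsilon/2$,

$$\Lambda_{k,t}\le\Xi_{k,t}+M\quad\text{and}\quad\Xi_{k,t}\ge(t-k+1)I/2-M \tag{A.5}$$

for all $t\ge k$. Let $\mathcal E_k$ be the event that $k\le\tau\le n$, that $w_ke^{\Xi_{k,\tau}}\le x$, and that (A.5) holds for $k\le t\le\tau$. Then $\mathcal E_k\in\mathcal F_\tau$, so

$$\sum_kw_kP_k(\mathcal E_k)=E_\infty\sum_kw_ke^{\Lambda_{k,\tau}}1_{\mathcal E_k}\le e^ME_\infty\sum_kw_ke^{\Xi_{k,\tau}}1_{\mathcal E_k}.$$

We bound the last sum pathwise. Let $l$ be the smallest index for which $\mathcal E_l$ occurs. Suppose that $\mathcal E_k$ occurs with $k>l$. The summands $\xi(e_j)$ do not depend on the changepoint, and $w_k\le w_l$. Hence

$$w_ke^{\Xi_{k,\tau}}\le w_le^{\Xi_{l,\tau}}e^{-\Xi_{l,k-1}}\le xe^{M-(k-l)I/2}.$$

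The sum in (ii) is therefore at most $\varepsilon/2+xe^{2M}/(1-e^{-I/2})$, which is below $\varepsilon$ for small $x$. ∎

**Lemma A.3.** *Let Assumption 2.3 hold, and let $\theta_A$ be any explosive parameter. Under $P_k$, uniformly in $J\ge1$,*

$$\chi\Lambda_{k,k+J-1}\ge\gamma_AJ-O_P(J^{1/2}).$$

*Proof.* We first show that

$$E_k(Z_j^2+\log^2Z_j)\le C\qquad\text{for all }m\text{ and }j\ge k. \tag{A.6}$$

For $k\le j<k+5$, the ratio $Z_j$ is bounded above and away from zero by constants. For $j\ge k+5$, put $i=m+j$ and $Q=\sum_{l=1}^5y_{i-l}^2$. Five steps of the recursions give

$$\sigma_i^2\le C(1+Q+\sigma_{i-5}^2),\qquad h_i\ge(1+Q)/C,\qquad Q\ge C^{-1}\sigma_{i-5}^2\sum_{l=1}^5\epsilon_{i-l}^2 .$$

Thus $Z_j\le C(1+1/\sum_{l=1}^5\epsilon_{i-l}^2)$. This bound is square integrable, because $f$ is bounded and $\|x\|^{-4}$ is locally integrable on $\mathbb R^5$.

In the other direction,

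$$Z_{j+1}^{-1}\le C+\frac{\beta_0}{\alpha_A\epsilon_{m+j}^2+\beta_A}\,Z_j^{-1}.$$

The random coefficient is bounded and independent of $Z_j$, and its logarithm has mean $\log\beta_0-\gamma_A<0$. Its moment of order $s$ is therefore below one for some $0<s<1$. It follows that $E_kZ_j^{-s}\le C$, which completes the proof of (A.6).

Now let

$$\zeta_j=\chi\log\{f_{Z_j}(e_j)/f(e_j)\}-\log(\alpha_0e_j^2+\beta_0).$$

Then $E_k(\zeta_j\mid\mathcal F_{j-1})=\chi I(Z_j)-\gamma(Z_j)$. This is nonnegative: for $Z_j>1$ by (3.1), and for $Z_j\le1$ because $\gamma(Z_j)\le\gamma(1)<0$. Moreover,

$$|\zeta_j|\le C\{1+|\log Z_j|+(1+Z_j)\epsilon_{m+j}^2\},$$

so $E_k\zeta_j^2\le C$ by (A.6). Chebyshev's inequality for the martingale part of $\sum\zeta_j$ gives

$$\chi\Lambda_{k,k+J-1}\ge\sum_{j=k}^{k+J-1}\log(\alpha_0e_j^2+\beta_0)-O_P(J^{1/2}).$$

By (A.2), the sum on the right is at least

$$\log h_{m+k+J}-\log h_{m+k}-\frac{\omega_0}{\beta_0}\sum_{l\ge0}h_{m+k+l}^{-1}.$$

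By Lemma A.1 and (A.6), the first term is at least $S_J-O_P(1)=\gamma_AJ-O_P(J^{1/2})$, and the second is $O_P(1)$. For the third,

$$\sum_{l\ge0}h_{m+k+l}^{-1}\le\omega_A^{-1}\Big(\sup_{l\ge0}e^{l\gamma_A/2-S_l}\Big)\sum_{l\ge0}Z_{k+l}e^{-l\gamma_A/2}=O_P(1).\qquad∎$$

**Lemma A.4.** *Let (2.5) hold, and let $\Omega_m=\{\rho^{-1/2}\theta_0\le\hat\theta_m\le\rho^{1/2}\theta_0\}$, an event whose probability tends to one.*

*(i) For large $m$, on $\Omega_m$, we have $h_i^-\le h_i\le h_i^+$ for all $i\ge m$.*

*(ii) Under $P_k$, for $1\le J\le C\log m$,*

$$\max_{k-1\le j<k+J}h^+_{m+j}/h^-_{m+j}=1+O_P(Jm^{-1/3}).$$

*Proof.* The function $\bar\sigma_i^2(\theta)$ increases in each coordinate, and

$$\bar\sigma_i^2(x\theta_0)=\sum_{l=1}^{i-1}x^l\beta_0^{l-1}(\omega_0+\alpha_0y_{i-l}^2)+(x\beta_0)^{i-1}\bar\sigma_1^2. \tag{A.7}$$

On $\Omega_m$, it follows that $h_i^-\le\rho^{-1/2}\bar\sigma_i^2(\theta_0)$ and $h_i^+\ge\rho^{1/2}\bar\sigma_i^2(\theta_0)$ for $i\ge2$. Since $|\bar\sigma_i^2(\theta_0)/h_i-1|\le C\beta_0^m$ for $i\ge m$, part (i) follows.

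Fix $b\in(\beta_0,1)$. On $\Omega_m$ and for large $m$, the mean value theorem applied to (A.7) gives

$$h_i^+-h_i^-\le\bar\sigma_i^2(\rho^2\theta_0)-\bar\sigma_i^2(\rho^{-2}\theta_0)\le Cm^{-1/3}\Big(1+\sum_{l=1}^{i-1}b^ly_{i-l}^2\Big).$$

At $i=m+k-1$, the last sum is $O_P(1)$ by (A.1), while $h_i^-\ge\omega_0/\rho^2$. Hence $h_i^+/h_i^-=1+O_P(m^{-1/3})$ at that time. Each further step of the recursions multiplies this ratio by at most $\rho^2$, which gives (ii). ∎

**Lemma A.5.** *Let Assumption 2.4 hold, and put $u_j=\{K/(\delta w_j)\}^{1/\kappa}$. Then $\max_{j\le n}|\hat u_j/u_j-1|=o_P(1)$.*

*Proof.* Drive the stationary solution with the same innovations as (2.1). Under $P_\infty$, we have $|y_i^2-\tilde y_i^2|=\epsilon_i^2A_1\cdots A_{i-1}|\sigma_1^2-\tilde\sigma_1^2|$. Since $E\log A_0<0$,

$$\sum_{i\ge1}|y_i^2-\tilde y_i^2|<\infty\quad\text{a.s.} \tag{A.8}$$

Fix $a>1$ and $0<s<\min(1,\kappa)$. Let $\psi$ equal $0$ on $[0,1]$, equal $1$ on $[a,\infty)$, and be linear in between. This function is nondecreasing and Hölder continuous of order $s$. Put $N(x)=\sum_{i=1}^m\psi(\tilde y_i^2/x)$.

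For $j\ge1$, write $\tilde y_j^2=B_j+\epsilon_j^2A_1\cdots A_{j-1}\tilde\sigma_1^2$, where $B_j\ge0$ depends only on $\epsilon_1,\dots,\epsilon_j$. These innovations are independent of $(\tilde y_0,\tilde\sigma_1^2)$, and $\tilde\sigma_1^2\ge\alpha_0\tilde y_0^2$. For $x\ge1$, it follows that

$$
\begin{aligned}
\operatorname{cov}\{\psi(\tilde y_0^2/x),\psi(\tilde y_j^2/x)\}
&\le E\big[\psi(\tilde y_0^2/x)\{\psi(\tilde y_j^2/x)-\psi(B_j/x)\}\big]\\
&\le C(EA_0^s)^{j-1}E\big[(\tilde\sigma_1^2/x)^s;\ \tilde\sigma_1^2>\alpha_0x\big]\\
&\le C(EA_0^s)^{j-1}x^{-\kappa},
\end{aligned}
$$

where the last step uses (2.2). Also $E\psi^2(\tilde y_0^2/x)\le Cx^{-\kappa}$. Hence $\operatorname{var}N(x)\le Cmx^{-\kappa}$.

Apply Chebyshev's inequality at the grid points $x=a^l\in[1,2au_n]$. For any $\varepsilon>0$, the probability that $|N(x)-EN(x)|>\varepsilon mx^{-\kappa}$ at one of these points is $O(u_n^\kappa/m)=O(1/(mw_n))=o(1)$. By (A.8), replacing $\tilde y_i$ with $y_i$ changes $N(x)$ by $O_P(1)$, uniformly in $x\ge1$. This is negligible, because $mx^{-\kappa}\to\infty$ uniformly on the grid.

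Let $M(x)=\#\{i\le m:y_i^2>x\}$. If $x'\le x<ax'$ with $x'$ a grid point, then

$$\psi(z/(ax'))\le1\{z>x\}\le\psi(az/x').$$

Using (2.2) and $u_1\to\infty$, we conclude that, uniformly in $u_1/2\le x\le2u_n$,

$$a^{-2\kappa}-o_P(1)\le\frac{M(x)}{mKx^{-\kappa}}\le a^{2\kappa}+o_P(1).$$

As $a>1$ is arbitrary, the ratio tends to one uniformly in probability. Finally, $mKu_j^{-\kappa}=\delta mw_j\to\infty$ uniformly in $j$. Evaluating $M$ at $(1\pm\varepsilon)u_j$ proves the lemma. ∎

The last lemma is the inequality behind the Gaussian constant.

**Lemma A.6.** *Let $X$ be the square of a standard normal variable, and let $b>0$. Put $G=\exp E\log(X+b)$, $Y=\log\{(X+b)/G\}$ and $\phi(z)=e^z-1-z$. Then $E[Ye^{-s\phi(Y)}]\le0$ for every $s>0$.*

*Proof.* Let $\Psi(t)=E[Y;\phi(Y)\le t]$. Since $E[Ye^{-s\phi(Y)}]=\int_0^\infty se^{-st}\Psi(t)\,dt$, it suffices to show that $\Psi(t)\le0$ for all $t>0$. Note that $EY=0$.

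*Step 1: the level sets of $\phi$.* Write $\{\phi\le t\}=[z_-,z_+]$, with $z_-<0<z_+$. The length $d=z_+-z_-$ increases with $t$. Define

$$\ell(x)=\log\frac{\sinh(x/2)}{x/2}.$$

This function is even and convex, with $\ell(0)=0$ and $0\le\ell'<1/2$ on $[0,\infty)$. The equation $\phi(z_-)=\phi(z_+)$ says that $e^{z_+}-e^{z_-}=d$, whence

$$z_+=d/2-\ell(d),\qquad|z_-|=d/2+\ell(d).$$

Let $D(d)=\ell(|z_-|)-\ell(z_+)$. Then

$$D'(d)=\ell'(|z_-|)\{\tfrac12+\ell'(d)\}-\ell'(z_+)\{\tfrac12-\ell'(d)\}\ge2\ell'(|z_-|)\ell'(d).$$

Using convexity twice,

$$d\,D'(d)\ge2\ell(d)\ell'(|z_-|)=(|z_-|-z_+)\ell'(|z_-|)\ge D(d).$$

Hence $D(d)/d$ is nondecreasing.

*Step 2: comparison with $Y_0=\log(X/G)$.* The density of $Y_0$ is $p_0(z)=C\exp(z/2-Ge^z/2)$. The density of $Y$ vanishes below $z_*=\log(b/G)$. Above $z_*$ it equals $p_0(z)r(z)$, where

$$r(z)=e^{b/2}(1-be^{-z}/G)^{-1/2}$$

is decreasing. Put

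$$F(z)=\frac{zp_0(z)}{e^z-1}=C\exp\{-\ell(z)-Ge^z/2\},$$

so that

$$\log\{F(z_+)/F(z_-)\}=D(d)-Gd/2. \tag{A.9}$$

Let $\Psi_0(t)=E[Y_0;\phi(Y_0)\le t]$. The derivatives of $z_\pm$ with respect to $t$ are $1/(e^{z_\pm}-1)$. Therefore

$$\Psi_0'(t)=F(z_+)-F(z_-),\qquad\Psi'(t)=F(z_+)r(z_+)-F(z_-)r(z_-),$$

where the second formula holds when $z_->z_*$.

*Step 3: the sign of $\Psi(t)$.* There are three cases.

If $z_-\le z_*$, then $\Psi(t)=-E[Y;Y>z_+]\le0$.

If $z_->z_*$ and $D(d)/d\le G/2$, the same two inequalities hold at all smaller levels, by Step 1. By (A.9) and the monotonicity of $r$, we have $\Psi'\le0$ on $(0,t]$. Thus $\Psi(t)\le\Psi(0)=0$.

If $D(d)/d>G/2$, the same inequality holds at all larger levels, so $\Psi_0'\ge0$ on $[t,\infty)$. Hence $E[Y_0;\phi(Y_0)>t]\ge0$. The function $z\mapsto z1\{\phi(z)>t\}$ is nondecreasing, and $Y\ge Y_0$. Consequently $-\Psi(t)=E[Y;\phi(Y)>t]\ge0$. ∎

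## Appendix B. Proofs

**Proof of Theorem 3.1.** By Lemma A.5, (A.8) and (2.2), for every $0<\varepsilon<1$,

$$P_\infty\{\hat\tau\le n\}\le\sum_{j=1}^nP\{\tilde y_0^2>(1-\varepsilon)u_j\}+o(1)=\delta(1-\varepsilon)^{-\kappa}+o(1).$$

This proves (i).

For (ii), replace $\bar p_{m+j}$ in (2.6) by $f_{h_{m+j}}(y_{m+j})$, and add $\sum_{k>t}w_k$. Since $v_{k,j}(\theta)$ is $\mathcal F_{j-1}$-measurable, the result is a nonnegative $P_\infty$-martingale starting at one. By Lemma A.4(i), it dominates $\mathcal R(t)$ on $\Omega_m$ for large $m$. The maximal inequality gives $P_\infty\{\tau^\circ\le n\}\le\delta+P_\infty(\Omega_m^c)=\delta+o(1)$. ∎

**Proof of Theorem 3.2.** (i) Choose $c>1$ with $\gamma(c)/I(c)>\chi'$. Then $\gamma_A=\gamma(c)>0$. Choose $a$ with $\chi'/\gamma(c)<a<1/I(c)$, and let $J=\lfloor a\lambda_k\rfloor$. For large $m$, we have $k+J\le n$ for all $k\in\mathcal K$.

Given $\varepsilon>0$, take $x$ from Lemma A.2(ii). By Lemmas A.1 and A.2(i) and the strong law, with $P_k$-probability tending to one,

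$$\sigma^2_{m+k+J}>w_k^{-\chi'}\qquad\text{and}\qquad\max_{k\le t\le k+J}w_ke^{\Xi_{k,t}}\le x .$$

On this event, and for $k\in\mathcal K$, the conditions $\tau\ge k$ and $H_k(\tau)\le w_k^{-\chi'}$ force $k\le\tau<k+J$. They therefore force $w_ke^{\Xi_{k,\tau}}\le x$. By Lemma A.2(ii) and (2.3), the sum in the theorem is at most $\varepsilon+o(1)$, uniformly in $\tau$.

(ii) Choose $\chi<\chi''<\chi'$, and let $J=\lceil\chi''\lambda_k/\gamma_A\rceil$. By Assumption 2.4(i), $J\to\infty$ and $J\le C\log m$, uniformly in $k$. Lemma A.1 gives

$$\max_{0\le l\le J}\log\sigma^2_{m+k+l}\le\gamma_AJ(1+o_P(1)),$$

which is below $\chi'\lambda_k$ with probability tending to one. It remains to show that $\min(\tau^\circ,n)\le t$, where $t=k+J-1$, with probability tending to one. We may assume that $t\le n$, and work on $\Omega_m$.

In $\mathcal R(t)$, keep only the $k$-th summand and the parameters in the box $\theta_A\le\theta\le(1+J^{-2})\theta_A$. The prior mass of this box is at least $J^{-6}/C$. Recall that $\sigma^2_{m+k-1}=h_{m+k-1}$. For $\theta$ in the box and $k\le j\le t$, induction and Lemma A.4 give

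$$1\le\frac{v_{k,j}(\theta)}{\sigma^2_{m+j}}\le(1+J^{-2})^J\,\frac{h^+_{m+k-1}}{h_{m+k-1}}=1+O_P(J^{-1}).$$

By (A.3), replacing every $v_{k,j}(\theta)$ with $\sigma_{m+j}^2$ changes the logarithm of the product in (2.6) by at most

$$O_P(J^{-1})\sum_{j=k}^t(1+L\epsilon_{m+j}^2)=O_P(1),$$

uniformly on the box. Similarly, by (A.3), (A.6) and Lemma A.4, replacing every $\bar p_{m+j}$ with $f_{h_{m+j}}(y_{m+j})$ changes it by at most

$$O_P(Jm^{-1/3})\sum_{j=k}^t(1+Le_j^2)=o_P(1).$$

After both replacements the product equals $e^{\Lambda_{k,t}}$. Hence, by Lemma A.3,

$$\log\mathcal R(t)\ge\Lambda_{k,t}-\lambda_k-6\log J-O_P(1)\ge(\chi''/\chi-1)\lambda_k-O_P(\lambda_k^{1/2}).$$

The right side tends to infinity in probability, so $\tau^\circ\le t$ with probability tending to one. ∎

**Proof of Theorem 3.3.** By Lemma A.5 and Assumption 2.4(ii), there are constants $0<c_1<c_2$ such that, with $u_*=c_1w_k^{-1/\kappa}$ and $u^*=c_2w_k^{-1/\kappa}$,

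$$u_*\le\hat u_j\le u^*\qquad\text{for }k\le j\le\min(n,k+\lambda_k^2), \tag{B.1}$$

with probability tending to one. Let $T$ be the first $j\ge k$ with $y^2_{m+j}>u^*$, and let $B=1+\omega_A+\alpha_A+\beta_A$. For large $m$ we have $u^*\ge1$, so

$$\max(u^*,\sigma^2_{m+j+1})\le B\max(u^*,\sigma^2_{m+j}),\qquad k\le j<T .$$

Also $\sigma_{m+k}^2\le u^*$ with probability tending to one. On that event, suppose that $\max_{k\le j\le T}\sigma^2_{m+j}>B^{l+1}u^*$. Then the first $l$ times $j\ge k$ at which $\sigma^2_{m+j}>u^*$ all precede $T$, so $\epsilon_{m+j}^2<1$ at each of them. These times are predictable, so this has probability at most $(P\{\epsilon_0^2<1\})^l$. Since $E\epsilon_0^2=1$, we have $P\{\epsilon_0^2<1\}<1$. Thus

$$\max_{k\le j\le T}\sigma^2_{m+j}=O_P(w_k^{-1/\kappa}). \tag{B.2}$$

By (B.2) and Lemma A.1, $\max_{l\le T-k}S_l\le\lambda_k/\kappa+O_P(1)$. With probability tending to one, therefore,

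$$T-k\le\nu(\lambda_k/\kappa+\lambda_k^{1/4})\le\lambda_k^2 .$$

Together with (B.1), this gives $\min(\hat\tau,n)\le T$, and (i) follows from (B.2). It also shows that

$$\min_{k\in\mathcal K}P_k\{\hat\tau\le T\le n\}\to1. \tag{B.3}$$

For (ii), suppose that $\hat\tau\ge k$ and that the preceding events occur. By Lemma A.1 and (B.1),

$$Ue^{S_{\hat\tau-k+1}}\ge\sigma^2_{m+\hat\tau+1}\ge\alpha_Ay^2_{m+\hat\tau}>\alpha_Au_* .$$

Hence, on $\{\hat\tau\ge k\}$ and outside an event of vanishing probability,

$$\nu(\lambda_k/\kappa-\lambda_k^{1/4})-1\le\hat\tau-k\le\nu(\lambda_k/\kappa+\lambda_k^{1/4}).$$

Both bounds are independent of $\{\hat\tau\ge k\}\in\mathcal F_{k-1}$. This event has probability at least $1-\delta-o(1)$, by Theorem 3.1(i). By (A.4), both bounds have the stated normal limit. ∎

**Proof of Theorem 3.4.** (i) The product $p$ is even, positive and bounded, and it decays faster than any power. The derivative of $\log p(x^{1/2})$ is bounded in absolute value by $\kappa/(1-q)$. The scaling in (3.3) gives unit variance. Thus Assumptions 2.1 and 2.3 hold.

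Shifting the index in the product gives $p(q^{1/2}x)=(1+x^2)^\kappa p(x)$. With $c=1/q$, and recalling that $q^{1/2}=\beta_0^\kappa$, we obtain

$$f_c(x)=q^{1/2}(1+Vx^2)^\kappa f(x)=(\alpha_0x^2+\beta_0)^\kappa f(x). \tag{B.4}$$

Integrating shows that $EA_0^\kappa=1$, so Assumption 2.2 holds. By (3.2), $\kappa\gamma(c)=I(c)>0$. Hence $\theta_A$ is explosive and $\chi=1/\kappa$.

Now fix $\beta_0$ and let $\kappa$ vary in $[1,\infty)$. Since $p(x)\le(1+qx^2)^{-2}$, dominated convergence shows that $V$ is continuous in $\kappa$. At $\kappa=1$, the identity $EA_0=1$ gives $\alpha_0=1-\beta_0$. The ratio $p(x)/(1+x^2)^{-\kappa}$ decreases in $|x|$. Therefore $V$ is at most the variance of the density proportional to $(1+x^2)^{-\kappa}$, which is $1/(2\kappa-3)$ for $\kappa>3/2$. Thus $\alpha_0\to0$ as $\kappa\to\infty$, and $\alpha_0$ takes every value in $(0,1-\beta_0]$.

(ii) By (B.4), the function in Lemma A.2 is $\xi(x)=\kappa\log(\alpha_0x^2+\beta_0)$. By (A.2) and $Z_{t+1}\ge1$,

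$$e^{\Xi_{k,t}}\le(h_{m+t+1}/h_{m+k})^\kappa\le(\sigma^2_{m+t+1}/\omega_0)^\kappa .$$

Given $\varepsilon>0$, Lemma A.2(ii) therefore provides an $x_0>0$ such that, for all $m$ and $\tau$,

$$\sum_kw_kP_k\{k\le\tau\le n,\ \sigma^2_{m+\tau+1}\le x_0w_k^{-1/\kappa}\}\le\varepsilon. \tag{B.5}$$

For $x>0$, let $b=\log(xw_k^{-1/\kappa}/\omega_A)$, which is positive for large $m$. Suppose that $k\le\tau\le n$ and $H_k(\tau)\le xw_k^{-1/\kappa}$. By Lemma A.1, $S_l\le b$ for all $l\le\tau-k$. Hence $S_{\tau-k+1}\le S_{\nu(b)}$, and

$$\sigma^2_{m+\tau+1}\le xw_k^{-1/\kappa}\cdot\omega_A^{-1}Ue^{S_{\nu(b)}-b}.$$

By (A.4), the last factor is bounded in probability, uniformly in $b\ge0$. For small $x$ it is at most $x_0/x$ with probability at least $1-\varepsilon$. By (B.5), the event $\{k\le\tau\le n\}$ then contributes at most $2\varepsilon$ to the sum in (ii).

If $\tau=\infty$ and $k\in\mathcal K$, then $H_k(\tau)\ge\omega_A\exp(S_{\lfloor\lambda_k^2\rfloor})$. This exceeds $xw_k^{-1/\kappa}$ with probability tending to one. Together with (2.3), this proves (ii).

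(iii) By (2.3), (B.3) and (B.5), at a cost of $\varepsilon+o(1)$ we may restrict attention to the event

$$k\le\tau,\qquad\tau+d\le\hat\tau\le n,\qquad\sigma^2_{m+\tau+1}>x_0w_k^{-1/\kappa},$$

where $d\ge1$ is an integer. On this event,

$$w_k^{1/\kappa}H_k(\hat\tau)\ge w_k^{1/\kappa}\sigma^2_{m+\tau+d}\ge x_0\prod_{j=\tau+1}^{\tau+d-1}(\alpha_A\epsilon^2_{m+j}+\beta_A).$$

Given $\mathcal F_\tau$, on $\{k\le\tau\le n\}$, the product has the law of $e^{S_{d-1}}$. For every $M>0$, the probability of the event is thus at most

$$P_k\{w_k^{1/\kappa}H_k(\hat\tau)>M\}+P\{x_0e^{S_{d-1}}\le M\}.$$

This bound does not depend on $\tau$. Let $m\to\infty$, then $d\to\infty$, and finally $M\to\infty$. The first term vanishes by Theorem 3.3(i), and the second because $\gamma_A>0$. ∎

**Proof of Theorem 3.5.** (i) Let $X=\epsilon_0^2$ and $b=\beta_0/\alpha_0$, and define

$$G(c)=\exp E\log(cX+b)=e^{\gamma(c)}/\alpha_0,\qquad\mathcal L(s)=\log EA_0^s .$$

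We have $G''(c)=-G(c)\operatorname{var}\{X/(cX+b)\}<0$, and $G(c)/c\to g$ as $c\to\infty$. Hence $G'$ is strictly decreasing, and $G'>g$. The function

$$s(c)=\tfrac12(1-1/c)G(c)=I'(c)G(c)$$

increases from $0$ to $\infty$ on $[1,\infty)$. We claim that

$$\mathcal L'(s(c))\le\gamma(c),\qquad c>1. \tag{B.6}$$

Write $s=s(c)$ and $z(x)=\log\{(x+b)/G(c)\}$. The difference $\mathcal L'(s)-\gamma(c)$ is a positive multiple of $E[z(X)e^{sz(X)}]$. The density of $X$ relative to that of $cX$ is proportional to $\exp\{-(1-1/c)x/2\}$. By the choice of $s$, this is proportional to $\exp(-se^{z(x)})$. Therefore $\mathcal L'(s)-\gamma(c)$ is a positive multiple of $E[Ye^{-s\phi(Y)}]$, where $Y=z(cX)$. This is the variable of Lemma A.6 with $b/c$ in place of $b$, so (B.6) follows.

Let $c_\kappa>1$ solve $s(c_\kappa)=\kappa$. By (B.6) and integration by parts,

$$0=\mathcal L(\kappa)-\mathcal L(0)\le\int_1^{c_\kappa}\gamma(c)s'(c)\,dc=\kappa\gamma(c_\kappa)-\int_1^{c_\kappa}I'(c)G'(c)\,dc,$$

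where we used $s\gamma'=I'G'$. The last integral is at least $G'(c_\kappa)I(c_\kappa)$. Hence

$$\kappa\chi\ge G'(c_\kappa)>g. \tag{B.7}$$

The ratio $\gamma(c)/I(c)$ is continuous on $(1,\infty)$, is negative near one, and tends to zero at infinity. Its positive supremum is therefore attained. Since $\tilde f$ is not a Gaussian density, (3.2) is strict at the maximiser, and $\kappa\chi<1$.

(ii) Take any sequence of stationary pairs with $\beta_0\to1$. Stationarity forces $\alpha_0\to0$. Fix $a>0$. Eventually $a/\alpha_0>1$, and (3.2) gives

$$\kappa E\log(aX+\beta_0)\le I(a/\alpha_0)\le a/(2\alpha_0).$$

Thus $\limsup2\alpha_0\kappa\le a/E\log(1+aX)$. Letting $a\downarrow0$ yields $\limsup2\alpha_0\kappa\le1$.

With $a_\kappa=\alpha_0c_\kappa$, the equation $s(c_\kappa)=\kappa$ reads

$$2\alpha_0\kappa=(1-\alpha_0/a_\kappa)\exp E\log(a_\kappa X+\beta_0).$$

If $a_\kappa\ge a>0$ along a subsequence, the lower limit of the right side would be at least $\exp E\log(1+aX)>1$, a contradiction. Hence $a_\kappa\to0$, and

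$$G'(c_\kappa)=\exp\{E\log(a_\kappa X+\beta_0)\}\,E\frac{X}{a_\kappa X+\beta_0}\to1 .$$

The claim follows from (B.7) and $\kappa\chi<1$.

(iii) Let $(\alpha_0,\beta_0)\to(0,0)$. We have $\alpha_0(EX^\kappa)^{1/\kappa}\le1$, and Stirling's formula gives $(EX^s)^{1/s}\sim2s/e$ as $s\to\infty$. Hence $\limsup2\alpha_0\kappa\le e$.

Put $a=c\alpha_0$. By Jensen's inequality, $\gamma(c)>0$ requires $a>1-\beta_0$, so eventually only values $a\ge1/2$ matter in (3.1). Uniformly over these values,

$$I(c)=(1+o(1))\frac{a}{2\alpha_0},\qquad\gamma(c)\le\log(ag'),\qquad\text{where }g'=\exp E\log(X+2\beta_0)\to g .$$

Since $\sup_{a>0}a^{-1}\log(ag')=g'/e$, we obtain $\chi\le(1+o(1))\,2\alpha_0g/e$. Thus $\limsup\kappa\chi\le g$, and (B.7) completes the proof. ∎
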